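\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers,sort&compress]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Z}{\mathcal{Z}}
\newcommand{\PZ}{\mathcal{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\relu}{\mathrm{ReLU}}

\title{Polynomial Zonotope Enclosures in Polynomial Time:\\
A Length Dichotomy for Reachable Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reachability tools for nonlinear and neural-network dynamics store
sets as sparse polynomial zonotopes, the images of a cube under
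polynomials with few terms. Their enclosures deteriorate as gates
sharpen, horizons lengthen and inputs multiply. We determine how much
of this the representation forces. The answer is a dichotomy in one
geometric quantity, the \emph{length} of the set: the number of short
steps needed to travel between two of its points without leaving it.
A deterministic algorithm turns any simulator of the system into a
sound enclosure with Hausdorff error $\eps$, in time polynomial in the
simulator size, the length and $1/\eps$. Conversely, no polynomial
zonotope or union of them approximates a long set with few generators,
whatever its factors, exponents and coefficients. Tight enclosures are
therefore computable in polynomial time for closed loops of fixed
state dimension over any horizon, for convex hulls of reachable sets
in any dimension, and for fixed-depth networks under per-pixel
perturbations. In all three cases the cost is polylogarithmic in the
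gate sharpness. Pipelines that keep the inputs as factors, Taylor and
Chebyshev alike, need exponentially many generators for one gate. We
also locate the remaining difficulty. Bounding the range of an
enclosure within a fixed power of its size is NP-hard, while a
quasi-polynomial factor is achievable in quasi-polynomial time. The
latter implies that the dependence on $1/\eps$ cannot be made
polylogarithmic unless NP has quasi-polynomial algorithms.
\end{abstract}

\section{Introduction}\label{sec:intro}

A reachability tool has to write down a set. For nonlinear plants and
neural controllers a standard choice is the sparse polynomial zonotope
\citep{althoff2013,kochdumper2021}, a close relative of the Taylor
model \citep{berz1998}. The tool builds it one operation at a time. It
replaces each nonlinear primitive by a polynomial with a remainder,
substitutes the current set, and discards terms to keep the size under
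control.

Xie and Alanwar \citep{xie2026} analyzed the first of these steps. For
a gate $\sigma(x/\tau)$, the half-width that Taylor polynomials can
cover is limited by the distance to the poles $\pm i\pi\tau$.
Chebyshev polynomials cover every half-width $w$, with a degree roughly
proportional to $w/\tau$. They also record what a better basis leaves
unrepaired. Closed-loop certificates of both kinds meet a common
ceiling, which they trace to re-boxing. ReLU networks gain nothing.
Per-pixel perturbations exceed their dense representation. All of
these are limits of a procedure, and they leave open the question
underneath: \emph{which reachable sets have a small and tight
polynomial zonotope enclosure at all, and can it be found?}

There are two reasons to expect a negative answer. Substituting a
linear form in many inputs into a high-degree polynomial creates
exponentially many monomials. Moreover, a polynomial zonotope has no
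constraints. Every point of its cube must land near the target set, so
the equations of the neurons cannot be imposed as side conditions.

The answer is nevertheless positive, with one exception that we
identify. A sparse polynomial can \emph{check a computation}. We let
the signs of the factors describe a simulated walk through the set,
encoded in a binary matrix that has rank one exactly when the
simulation is correct. A polynomial with few terms detects rank one.
A single further monomial measures how close the factors are to a
vertex of the cube. As they leave the vertex, it moves the output back
along the walk to a fixed base point. The cost is polynomial in the
number of steps of the walk, and Descartes' rule of signs shows that
this dependence is necessary.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{A dichotomy} (Section~\ref{sec:theory}). A family of
sets has polynomial zonotope approximations of polynomial size if and
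only if it has polynomial-size simulators and polynomial length. For
reachable sets the first condition is automatic.
\item \textbf{A polynomial-time construction}
(Section~\ref{sec:method}). It is deterministic and explicit. Its
output is polynomially competitive with the best polynomial zonotope,
and with the best splitting into several, at essentially the same
error.
\item \textbf{Consequences} (Section~\ref{sec:consequences}). Closed
loops, fixed-depth networks and polytopes given by inequalities obtain
tight enclosures with no accumulation of error and no wall in the
temperature.
\item \textbf{Limits} (Section~\ref{sec:limits}). We give a range
bound for arbitrary sparse polynomials whose guarantee is unaffected
by cancellation. It excludes geometric convergence for general
polynomial-time enclosure algorithms, under a standard complexity
assumption.
\end{enumerate}

These results concern the construction of enclosures. They do not make
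verification easy, since the enclosure must still be compared with the
specification. They show that all of the hardness can be moved to that
last comparison.

\section{Related work}\label{sec:related}

We group earlier work by the role it plays here.

\paragraph{Polynomial set propagation.}
Sparse polynomial zonotopes are due to \citet{kochdumper2021} and were
applied to open- and closed-loop networks in \citet{kochdumper2023nn}.
These methods, and the Chebyshev method of \citet{xie2026}, express
later states as polynomials in the factors of the initial set.
Proposition~\ref{prop:keep} is a lower bound for every method of this
form. \citet{huang2023} proved that halfspace intersection is NP-hard
for polynomial zonotopes and that their usual zonotope
over-approximation has unbounded error.

\paragraph{What the representation can express.}
Every polytope is a polynomial zonotope \citep{kochdumper2019}, but the
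conversion given there starts from the list of vertices, which may be
exponentially long. Compact exact descriptions are available once
constraints are added, as in constrained zonotopes \citep{scott2016},
constrained polynomial zonotopes \citep{kochdumper2023cpz} and hybrid
zonotopes, which represent ReLU networks exactly \citep{ortiz2023}.
Real algebraic geometry studies which sets are exactly polynomial
images of a ball \citep{fernando2023}. We know of no earlier
polynomial bound on the number of terms needed to approximate general
reachable sets without constraints, and of no earlier characterization
of the sets that admit one.

\paragraph{Tools from complexity theory.}
Several ingredients of our proofs are borrowed. Linearizing a circuit
through a rank-one matrix comes from probabilistically checkable
proofs \citep{almss1998} and from the hardness of rank minimization
\citep{buss1999}. The bias of a bilinear form over $\F$ is a classical
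measure of its rank, and we derandomize it with small-bias sets
\citep{naor1993,aghp1992}. Producing a set as the range of a simple
map, by checking a witness and otherwise returning a default, is the
idea of proof systems in weak circuit classes \citep{beyersdorff2013}.
The additional difficulty here is that the map is continuous and must
remain near the set \emph{between} witnesses.
Proposition~\ref{prop:keep} uses the flat-spectrum argument of
\citet{bruck1990}. Lemma~\ref{lem:short} is a quantitative relative of
rank concentration in polynomial identity testing \citep{agrawal2013};
for other norming sets see \citet{brudnyi2013} and \citet{becker2023}.
Hardness results akin to Proposition~\ref{prop:hard} for multilinear
polynomials appear in \citet{hastad2004}.

\section{Problem Setup and Preliminaries}\label{sec:setup}

This section defines the sets, their descriptions and their length.
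Throughout, $\|\cdot\|$ is the maximum norm, $\B=[-1,1]^n$, $\oplus$
is the Minkowski sum, and $d_H$ is the Hausdorff distance in the
maximum norm. Target sets $\Z\subseteq\B$ are nonempty and compact.
Tolerances supplied to algorithms are rational, and running times may
depend polynomially on their encoding lengths.

\subsection{Reachable sets and simulators}

As in \citet{xie2026}, the system is a discrete map
\begin{equation}\label{eq:dyn}
x_{k+1}=\Phi(x_k),\qquad k=0,\dots,K-1,
\end{equation}
with $x_0$ in a box. The map $\Phi$ is a straight-line program with
$m$ inputs and operations, drawn from $+,-,\times,\div,\max,\exp,
\sin,\cos,\tanh$, softplus and $\sigma(u)=1/(1+e^{-u})$. This covers
ReLU, softmax and Runge--Kutta steps. Box-bounded disturbances may be
included as further inputs.

We are given an integer $B$ such that all constants are rationals with
at most $B$ bits. Along every trajectory, all intermediate values have
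modulus at most $2^B$ and all denominators have modulus at least
$2^{-B}$. A gate of temperature $\tau$ thus contributes
$O(\log(1/\tau))$ to $B$.

A \emph{reachable set} $\Z$ is the set of values taken by a chosen
tuple of $n$ variables of this computation, rescaled into $\B$ by
constants as above. The tuple may be the final state, the pair
$(x_0,x_K)$, or the whole trajectory. Such a set is compact and
connected.

\begin{definition}[Simulator]
A \emph{$\delta$-simulator} of $\Z$ is a Boolean circuit $C$ with $q$
input bits whose outputs, read as points of $\B$, satisfy
\[
d_H\big(C(\{0,1\}^q),\Z\big)\le\delta .
\]
Each output coordinate is read from $b$ bits $w_1,\dots,w_b$ as
$\sum_{i=1}^b2^{-i}(2w_i-1)$. The \emph{size} $N$ is the number of
input bits, fan-in-two gates and output bits.
\end{definition}

Only the range of $C$ matters. Nothing is assumed about how often it
produces each point.

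\begin{lemma}[Reachable sets have small simulators]\label{lem:sim}
A $\delta$-simulator of a reachable set of \eqref{eq:dyn} can be
constructed in time $\poly(m,K,B,\log(1/\delta))$.
\end{lemma}

\begin{proof}
Each operation is $2^{O(B)}$-Lipschitz within distance $2^{-B-1}$ of
its true arguments. Errors therefore grow by a factor at most
$2^{O(mKB)}$ over the whole computation. Read the inputs from a grid
and evaluate in fixed-point arithmetic, both with
$O(mKB+\log(1/\delta))$ bits, then clip and round the result to the
output format. Every operation takes time polynomial in the precision
\citep{brent1976}, and the standard translation of a polynomial-time
algorithm gives the circuit.
\end{proof}

\subsection{Polynomial zonotopes}

\begin{definition}[Polynomial zonotope \citep{kochdumper2021}]
A \emph{polynomial zonotope} with $p$ factors and $h$ generators is a
set $\PZ=P([-1,1]^p)$, where
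\[
P(\alpha)=c+\sum_{i=1}^hG_i\,\alpha^{E_i},\qquad
\alpha^{E_i}=\prod_{l=1}^p\alpha_l^{E_{li}},
\]
with $c,G_i\in\mathbb{R}^n$ and $E_i\in\mathbb{N}_0^p$. If the
coefficients are rational, its \emph{bit size} is the length of
$(c,G,E)$ written in binary.
\end{definition}

Independent generators and remainder boxes are degree-one monomials in
fresh factors, and we count them in $h$. An \emph{$\eps$-tight
enclosure} of $\Z$ is a polynomial zonotope $\widehat\Z$ with
\[
\Z\subseteq\widehat\Z\subseteq\Z\oplus\eps\B .
\]

\subsection{Length}

\begin{definition}[Length]
The \emph{length} $T(\Z,s)$ of $\Z$ at step $s>0$ is the least integer
$T\ge1$ such that any two points of $\Z$ are the ends of a chain
$z_0,\dots,z_T\in\Z$ with $\|z_t-z_{t-1}\|\le s$. Repetitions are
allowed. If there is no such $T$, the length is infinite.
\end{definition}

Length ignores dimension, curvature and smoothness. A convex set has
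$T(\Z,s)\le\lceil2/s\rceil$, however many faces it has. A sharp gate
adds corners to a set, but each switch adds only a bounded distance.

\section{The length dichotomy: polynomial time for short sets,
many generators for long ones}\label{sec:theory}

This section states the main theorem, proves its lower half, and shows
why a change of basis cannot deliver its upper half.

\subsection{Short versus long}

\begin{theorem}[Length dichotomy]\label{thm:main}
Let $\Z\subseteq\B$ and $0<\delta\le1$.

\emph{(i)} There is a deterministic algorithm that takes a
$\delta$-simulator of $\Z$ of size $N$, a step $s>0$ and an integer
$T\ge T(\Z,s)$, runs in time $\poly(N,T,1/\delta)$, and returns a
rational polynomial zonotope $\PZ$ with
\[
\Z\subseteq\PZ\oplus3\delta\B,\qquad
\PZ\subseteq\Z\oplus\big(\tfrac s2+6\delta\big)\B .
\]
The total degree of $\PZ$ is also $\poly(N,T,1/\delta)$.

\emph{(ii)} Let $\PZ_1,\dots,\PZ_J$ be polynomial zonotopes with $h$
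generators in total, with arbitrary real coefficients, exponents and
numbers of factors. Suppose that
$d_H(\PZ_1\cup\dots\cup\PZ_J,\Z)\le\eps\le1$, and that $J=1$ or $\Z$
is connected. Then
\[
T(\Z,2\eps+\delta)\le\frac{8nh}{\delta}+J .
\]
\end{theorem}

Taking $s=\eps$ and $\delta=\eps/18$ in part (i) makes
$\PZ\oplus3\delta\B$ an $\eps$-tight enclosure. The errors in the two
parts match: steps of size $2\eps$ in (ii) become an error of $\eps$
in (i). Part (i) is proved in Section~\ref{sec:method}.

\begin{proof}[Proof of (ii)]
Let $\PZ_j=P([-1,1]^p)$ have $h_j$ generators. It lies in $2\B$. Fix
$\alpha$ and consider the curve $t\mapsto P(t\alpha)$, $0\le t\le1$.
The derivative of each coordinate is a univariate polynomial with at
most $h_j$ terms. By Descartes' rule it is zero or has fewer than
$h_j$ positive roots. Each coordinate therefore has total variation at
most $4h_j$. Passing through $P(0)$, any two points of $\PZ_j$ are
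joined in $\PZ_j$ by a curve of length at most $8nh_j$.

Put $\Z_j=\{z\in\Z:\dist(z,\PZ_j)\le\eps\}$. Given $z,z'\in\Z_j$, join
nearest points of $\PZ_j$ by such a curve. Cut it into at most
$8nh_j/\delta+1$ arcs of length at most $\delta$. Move each cut point
by at most $\eps$ to a point of $\Z$, choosing $z$ and $z'$ at the
ends. This is a chain with steps at most $2\eps+\delta$, and the case
$J=1$ follows.

For general $J$, the closed sets $\Z_j$ cover the connected set $\Z$,
so their intersection graph is connected. Concatenate chains along a
simple path in that graph. Each index $j$ is used at most once.
\end{proof}

\subsection{Characterization and near-optimality}

In the next statement, ``polynomial'' means bounded by one polynomial
in $\nu$ and $1/\eps$.

\begin{corollary}[Characterization]\label{cor:char}
For a sequence of target sets $\Z_\nu$, the following are equivalent.
\begin{enumerate}
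\item[(a)] For all $\nu$ and $\eps\in(0,1]$, the set $\Z_\nu$ has an
$\eps$-tight enclosure of polynomial bit size.
\item[(b)] For all $\nu$ and $\eps\in(0,1]$, the set $\Z_\nu$ has an
$\eps$-simulator of polynomial size, and $T(\Z_\nu,\eps)$ is
polynomial.
\end{enumerate}
\end{corollary}

\begin{corollary}[Competing with the best splitting]\label{cor:comp}
Suppose a connected set $\Z$ is within Hausdorff distance $\eps\le1$
of some union of $J$ polynomial zonotopes with $h$ generators in
total. From a $\delta$-simulator of size $N$ and the numbers
$h,J,\eps$, one can compute a single polynomial zonotope within
distance $\eps+7\delta$ of $\Z$ in time $\poly(N,h,J,1/\delta)$.
\end{corollary}

\begin{proof}[Proof of Corollaries~\ref{cor:char} and~\ref{cor:comp}]
Theorem~\ref{thm:main}(i) gives (b)$\Rightarrow$(a). For the converse,
take an $\eps/3$-tight enclosure of bit size $W$. Part (ii) with
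$\delta=\eps/3$ bounds the length. The defining polynomial is
$2^{O(W)}$-Lipschitz on the cube. Evaluating it on a grid by repeated
squaring, with $O(W+\log(1/\eps))$ bits, and then clipping and
rounding gives the simulator.

For Corollary~\ref{cor:comp}, apply part (i) with $s=2\eps+\delta$ and
$T=\lceil8nh/\delta\rceil+J$. Part (ii) shows that this $T$ is
admissible.
\end{proof}

The algorithm does not need to be shown the competing union. Splitting
the initial set can therefore save at most a polynomial in the size of
the representation.

\subsection{Example: a long reachable set}\label{sec:example}

Identify the plane with $\mathbb{C}$ and take the rational map
$\Phi(z)=z^2/|z|^2$ on the initial box
$[\frac12,1]\times[-\frac12,\frac12]$. Then $z_k=e^{i2^k\theta}$ for
$k\ge1$, with $|\theta|\le\pi/4$. Let $\Z\subseteq[-1,1]^{2K}$ be the
set of trajectories $(z_1,\dots,z_K)$.

If two trajectories differ by at most $\frac12$ in the maximum norm,
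their angular distance is below $\pi/3$ at every step. Since
$2|\theta-\theta'|\le\pi$, induction on $k$ gives
$2^k|\theta-\theta'|<\pi/3$ for $1\le k\le K$. Hence
$T(\Z,\frac12)>2^K$. Theorem~\ref{thm:main}(ii) with $\eps=\frac18$
and $\delta=\frac14$ now gives
\[
64Kh+J>2^K
\]
for every union of polynomial zonotopes within distance $\frac18$ of
$\Z$. The bound is unconditional. In contrast, the set of pairs
$(z_0,z_K)$ of the same system has tight enclosures of size polynomial
in $K$, by Corollary~\ref{cor:loops}(a) below.

\subsection{Keeping the factors is exponentially expensive}

A polynomial zonotope in the coordinates $(x,y)$ \emph{keeps the input
factors} if its defining map satisfies $P(\alpha,0)=(\alpha,f(\alpha))$.
Here the second argument collects any further factors. Step-by-step
propagation of an input box produces this form in every basis.

\begin{proposition}[One gate]\label{prop:keep}
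Let $d\ge1$, $\eps=1/(4d)$ and $0<\tau\le1/(2\ln(4d))$. Put
\[
\Gamma=\Big\{\Big(x,\sigma\big(\tfrac1\tau\textstyle\sum_ix_i\big)\Big):
x\in[-1,1]^{2d-1}\Big\}.
\]
A polynomial zonotope within distance $\eps$ of $\Gamma$ that keeps
the input factors has at least $2^{d-1}-1$ generators. Without that
restriction, $\poly(d,\log(1/\tau))$ generators suffice for an
$\eps$-tight enclosure.
\end{proposition}

\begin{proof}
At a vertex $\alpha$ of the input cube we have
$|\sum_i\alpha_i|\ge1$. Moving each coordinate by $\eps$ changes this
sum by at most $\frac12$, and $e^{-1/(2\tau)}\le\eps$. So $f(\alpha)$
is within $2\eps$ of the indicator of $\sum_i\alpha_i>0$.

For $a\in\{\pm1\}^d$ let $\omega(a)$ count the entries equal to $+1$.
For $1\le j\le d$, fix the last $d-1$ arguments of $f$ to signs, with
exactly $d-j$ of them equal to $+1$. The resulting function $f_j(a)$
is within $2\eps$ of the indicator of $\omega(a)\ge j$. With $i$ the
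imaginary unit, put
\[
\tilde g=1+\sum_{j=1}^d(i^j-i^{j-1})f_j .
\]
This function is uniformly within $2\sqrt2\,d\eps=1/\sqrt2$ of
\[
g(a)=i^{\omega(a)}=\prod_{l=1}^d\frac{(1+i)+(i-1)a_l}{2}.
\]
All the $f_j$ are restrictions of one polynomial in the same
variables, so $\tilde g$ has at most $h+1$ nonzero Fourier
coefficients. Each of the $2^d$ coefficients of $g$ has modulus
$2^{-d/2}$. Parseval's identity gives $1-(h+1)2^{-d}\le\frac12$.

For the upper bound, every coordinate of $\Gamma$ is monotone along a
segment of inputs. Thus $T(\Gamma,\eps)\le\lceil4d/\eps\rceil$, and
Theorem~\ref{thm:main}(i) applies to a fixed-point simulator of the
gate.
\end{proof}

\section{The construction: a sparse polynomial that checks a
simulation}\label{sec:method}

This section proves Theorem~\ref{thm:main}(i). We encode walks by
matrices, detect the correct matrices at the vertices of the cube, and
then extend to the interior.

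Let $C$ be the simulator and put $y_0=C(0)$. A \emph{walk} is a
sequence $y_t=C(u_t)$, $t=1,\dots,T$, with $u_t\in\{0,1\}^q$ and
\begin{equation}\label{eq:walk}
\|y_t-y_{t-1}\|\le s+2\delta\qquad(1\le t\le T).
\end{equation}
Its \emph{polygon} $\gamma:[0,1]\to\B$ satisfies $\gamma(t/T)=y_t$ and
is linear between these points.

\begin{lemma}[Walks]\label{lem:walk}
Every point of the polygon of a walk is within $s/2+2\delta$ of $\Z$.
Every $z\in\Z$ is within $\delta$ of the endpoint $y_T$ of some walk.
\end{lemma}

\begin{proof}
A point of the polygon is within $s/2+\delta$ of some $y_t$, and $y_t$
is within $\delta$ of $\Z$. For the second claim, choose $z_0\in\Z$
within $\delta$ of $y_0$ and a chain $z_0,\dots,z_T=z$ with steps at
most $s$. For $t\ge1$ choose an output $y_t$ of $C$ within $\delta$ of
$z_t$.
\end{proof}

\subsection{Walks as rank-one matrices}

Combine $T$ copies of $C$ with comparators for \eqref{eq:walk}. The
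result is a NAND circuit with inputs $u_1,\dots,u_T$ that accepts
exactly the walks. It has $\ell=O(TN)$ wires $w_1,\dots,w_\ell$ and a
constant wire $w_0=1$. The bits of $y_1,\dots,y_T$ are among its
wires. Each gate is an equation $w_k=1+w_iw_j$ over $\F$.

Let $\mathcal A$ be the affine space of symmetric matrices
$X=(X_{ij})_{0\le i,j\le\ell}$ over $\F$ such that
\begin{equation}\label{eq:affine}
\begin{gathered}
X_{00}=1,\qquad X_{0,\mathrm{out}}=1,\\
X_{0k}=1+X_{ij}\ \text{ for each gate }w_k=1+w_iw_j .
\end{gathered}
\end{equation}
Here $\mathrm{out}$ is the index of the accepting wire.

\begin{lemma}[Linearization]\label{lem:lin}
Every $X\in\mathcal A$ has rank at least one. The matrices of rank one
in $\mathcal A$ are exactly the matrices $ww^\top$ with $w$ the vector
of wire values of an accepted input.
\end{lemma}

\begin{proof}
The first claim follows from $X_{00}=1$. If $X$ has rank one, its
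$2\times2$ minors vanish. Hence $X_{ij}=X_{i0}X_{0j}=w_iw_j$ with
$w_i:=X_{0i}$. Equations \eqref{eq:affine} then say that every gate is
evaluated correctly and that the circuit accepts. The converse is
immediate.
\end{proof}

The constant walk is accepted, so $\mathcal A$ is nonempty. Gaussian
elimination gives an affine surjection $\xi\mapsto X(\xi)$ from $\F^p$
onto $\mathcal A$, with $1\le p\le(\ell+1)^2$. We identify $\xi$ with
the vertex $a\in\{\pm1\}^p$ given by $a_l=(-1)^{\xi_l}$. A vertex is
\emph{valid} if $X(\xi)$ has rank one.

Write $a^S=\prod_{l\in S}a_l$. For every affine function
$\varphi:\F^p\to\F$ there is a set $S$ such that
\begin{equation}\label{eq:char}
(-1)^{\varphi(\xi)}=\pm a^S ,
\end{equation}
with a sign independent of $a$. Each parity of entries of $X$
therefore costs one monomial.

\subsection{A sparse test for rank one}

A multiset $\mathcal U\subseteq\F^D$ is \emph{$\eta$-biased} if
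$|\E_{u\in\mathcal U}(-1)^{u^\top x}|\le\eta$ for every $x\ne0$. We
use the following result of \citet{aghp1992}: an $\eta$-biased
multiset of size $O((D/\eta)^2)$ can be constructed deterministically
in time $\poly(D,1/\eta)$.

For a polynomial $Q$, let $|Q|_1$ be the sum of the absolute values of
its coefficients. If $Q$ is vector-valued, take the maximum over its
coordinates.

\begin{lemma}[Rank test]\label{lem:rank}
In time $\poly(\ell,1/\delta)$ one can construct a rational
multilinear polynomial $V$ with $|V|_1\le4/\delta$ such that
\[
|V(a)-1|\le\delta\ \text{ if $a$ is valid},\qquad
|V(a)|\le\delta\ \text{ otherwise}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal U\subseteq\F^D$ be $\eta$-biased, and let
$Y\in\F^{D\times D}$ have rank $r$. For fixed $v$, the average of
$(-1)^{u^\top Yv}$ over $u\in\mathcal U$ is $1$ if $Yv=0$. Otherwise
it has modulus at most $\eta$. Furthermore,
\[
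\Pr_{v\in\mathcal U}[Yv=0]
=\E_{x\in\F^D}\,\E_{v\in\mathcal U}(-1)^{x^\top Yv}.
\]
A fraction $2^{-r}$ of all $x$ satisfy $x^\top Y=0$, and for every
other $x$ the inner average has modulus at most $\eta$. Consequently
\begin{equation}\label{eq:bias}
\big|\E_{u,v\in\mathcal U}(-1)^{u^\top Yv}-2^{-r}\big|\le2\eta .
\end{equation}

Now set $L=\lceil\log_2(2/\delta)\rceil$, $D=L(\ell+1)$ and
$\eta=\delta2^{-L}/4$. Let $Y(\xi)$ be block diagonal with $L$ copies
of $X(\xi)$, and define
\[
V(a)=2^L\,\E_{u,v\in\mathcal U}(-1)^{u^\top Y(\xi)v}.
\]
Each exponent is affine in $\xi$. By \eqref{eq:char}, $V$ is a
multilinear polynomial with at most $|\mathcal U|^2$ terms, and
$|V|_1\le2^L\le4/\delta$. If $X(\xi)$ has rank $r\ge1$, then $Y(\xi)$
has rank $Lr$, and \eqref{eq:bias} gives
\[
|V(a)-2^{-L(r-1)}|\le2^{L+1}\eta=\delta/2 .
\]
The quantity $2^{-L(r-1)}$ equals $1$ for $r=1$ and is at most
$\delta/2$ for $r\ge2$.
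\end{proof}

The test is useful because rank is an integer. A matrix that is wrong
in a single entry is rejected as firmly as any other, so no vertex
receives an intermediate value.

\subsection{From the vertices to the whole cube}

At every vertex $a$, valid or not, read points
$y_1(a),\dots,y_T(a)\in\B$ from those entries $X_{0k}$ that correspond
to their bits. Let $\gamma_a$ be the polygon through
$y_0,y_1(a),\dots,y_T(a)$. It lies in $\B$ and is $2T$-Lipschitz. By
\eqref{eq:char} and the output format of $C$, each $y_t(a)$ is a
multilinear polynomial with at most $nb$ monomials and $|y_t|_1\le1$.

Set
\[
M=\lceil T^2/\delta^2\rceil,\qquad R=\lceil4M/\delta^2\rceil .
\]
For $0\le j\le M$, expand the product
\[
Q_j(a)=V(a)\,\big(\gamma_a(j/M)-y_0\big)
\]
and make it multilinear using $a_l^2=1$. Then $Q_0=0$ and
$|Q_j|_1\le8/\delta$. Put
\[
\beta_j(\lambda)=\binom Mj\lambda^j(1-\lambda)^{M-j},\qquad
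\lambda(\alpha)=(\alpha_1\cdots\alpha_p)^{2R}.
\]
The algorithm returns $\PZ=P([-1,1]^p)$, where
\begin{equation}\label{eq:P}
P(\alpha)=y_0+\sum_{j=1}^M\beta_j\big(\lambda(\alpha)\big)\,Q_j(\alpha).
\end{equation}

\begin{lemma}[Rounding to a vertex]\label{lem:round}
Let $\alpha\in[-1,1]^p$. Let $a$ be its vector of signs, chosen
arbitrarily at zero entries, and put $\lambda=\lambda(\alpha)$. Then
\[
\big\|P(\alpha)-y_0-V(a)\big(\gamma_a(\lambda)-y_0\big)\big\|
\le(1+|V(a)|)\,\delta .
\]
More precisely, with
$\tilde\gamma_a(\lambda)=\sum_{j=0}^M\beta_j(\lambda)\gamma_a(j/M)\in\B$,
\begin{align}
\big\|P(\alpha)-y_0-V(a)\big(\tilde\gamma_a(\lambda)-y_0\big)\big\|
&\le\delta,\label{eq:round}\\
\|\tilde\gamma_a(\lambda)-\gamma_a(\lambda)\|&\le\delta.\label{eq:bern}
\end{align}
\end{lemma}

\begin{proof}
The first inequality follows from the other two. Put
$\mu=\prod_l|\alpha_l|$, so that $\lambda=\mu^{2R}$. For every $S$,
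\[
|\alpha^S-a^S|=1-\prod_{l\in S}|\alpha_l|\le1-\mu .
\]
Hence $\|Q_j(\alpha)-Q_j(a)\|\le8(1-\mu)/\delta$. Also
$\sum_{j\ge1}\beta_j(\lambda)=1-(1-\lambda)^M\le M\lambda$. Replacing
each $Q_j(\alpha)$ by $Q_j(a)$ in \eqref{eq:P} therefore changes the
value by at most
\[
\frac{8M}{\delta}\,\mu^{2R}(1-\mu)\le\frac{8M}{\delta(2R+1)}\le\delta .
\]
Since $Q_0=0$ and $\sum_{j\ge0}\beta_j=1$, the new value is
$y_0+V(a)(\tilde\gamma_a(\lambda)-y_0)$. This proves \eqref{eq:round}.

For \eqref{eq:bern}, write
$\tilde\gamma_a(\lambda)=\E\,\gamma_a(\zeta/M)$ with $\zeta$ binomial
with parameters $M$ and $\lambda$. The error is at most
$2T\,\E|\zeta/M-\lambda|\le T/\sqrt M\le\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
\emph{Tightness.} Take any $\alpha$, with $a$ and $\lambda$ as in
Lemma~\ref{lem:round}. Note that
$\|\tilde\gamma_a(\lambda)-y_0\|\le2$.

If $a$ is not valid, then $|V(a)|\le\delta$, and \eqref{eq:round}
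gives $\|P(\alpha)-y_0\|\le3\delta$. Hence
$\dist(P(\alpha),\Z)\le4\delta$.

If $a$ is valid, then $|V(a)-1|\le\delta$, and \eqref{eq:round} and
\eqref{eq:bern} give $\|P(\alpha)-\gamma_a(\lambda)\|\le4\delta$. By
Lemma~\ref{lem:lin}, $\gamma_a$ is the polygon of a walk.
Lemma~\ref{lem:walk} then yields $\dist(P(\alpha),\Z)\le s/2+6\delta$.

\emph{Soundness.} Given $z\in\Z$, Lemma~\ref{lem:walk} supplies a walk
with $\|y_T-z\|\le\delta$. By Lemma~\ref{lem:lin} it is encoded by a
valid vertex $a$. At that vertex $\lambda=1$, so
$P(a)=y_0+V(a)(y_T-y_0)$. Thus $\|P(a)-z\|\le3\delta$.

\emph{Size.} The polynomial $\lambda(\alpha)$ is a single monomial, so
its powers cause no expansion. Every nonconstant monomial of $P$ is
one of $\lambda,\dots,\lambda^M$ times a monomial of some $Q_j$. Hence
\begin{equation}\label{eq:size}
h\le M\,|\mathcal U|^2\,(Tnb+1),\qquad\deg P\le p\,(2RM+1).
\end{equation}
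These quantities are polynomial in $N$, $T$ and $1/\delta$. The
coefficients are sums of polynomially many rationals of polynomial bit
length. They are computed exactly by expanding \eqref{eq:P}.
\end{proof}

\section{Consequences}\label{sec:consequences}

To apply the theorem one needs a bound on the length. This section
supplies such bounds for the main classes of sets in verification.

\subsection{Closed loops}

\begin{corollary}[Enclosures without wrapping]\label{cor:loops}
Let $\Z\subseteq[-1,1]^n$ be a reachable set of \eqref{eq:dyn} and let
$0<\eps\le1$. An $\eps$-tight enclosure can be computed
\begin{enumerate}
\item[(a)] for $\Z$, in time $\poly(m,K,B,\lceil2/\eps\rceil^n)$;
\item[(b)] for $\conv\,\Z$, in time $\poly(m,K,B,n,1/\eps)$;
\item[(c)] for $\Z$, in time $\poly(m,K,B,n,\Lambda,1/\eps)$, given a
Lipschitz constant $\Lambda$ of the map from the input box, rescaled
to a unit cube, onto $\Z$.
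\end{enumerate}
\end{corollary}

\begin{proof}
Lemma~\ref{lem:sim} provides the simulator.

(a) Cover $\B$ by $\lceil2/s\rceil^n$ closed cubes of side at most
$s$. Their nonempty intersections with the connected set $\Z$ have a
connected intersection graph. A simple path in this graph gives a
chain with one step per cube. So $T(\Z,s)\le\lceil2/s\rceil^n$.

(b) The length of a convex set is at most $\lceil2/s\rceil$. By
Carath\'eodory's theorem, a simulator for $\conv\,\Z$ is obtained from
$n+1$ copies of a simulator for $\Z$, averaged with input weights of
$O(\log(n/\delta))$ bits each.

(c) The images of segments give
$T(\Z,s)\le\lceil2\Lambda/s\rceil+1$.
\end{proof}

In (a), $n$ counts only the reported coordinates. The numbers of
uncertain inputs and hidden neurons are unrestricted. In (a) and (b)
the dynamics may be chaotic, the error does not grow with the horizon,
and the temperature enters only through $\log(1/\tau)$. Part (b) is
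sufficient for every specification given by linear inequalities.

\subsection{Open-loop neural networks}

\begin{corollary}[Fixed depth]\label{cor:nets}
Fix $r$. Consider a feedforward network with $r$ layers of ReLU,
sigmoid, $\tanh$ or softplus activations, described by $m$ and $B$ as
in Section~\ref{sec:setup}. Let $\Z$ be the joint set of values of any
of its inputs, neurons and outputs over an input box. An $\eps$-tight
enclosure of $\Z$ can be computed in time $\poly(m,B,1/\eps)$.
\end{corollary}

\begin{proof}
We bound $T(\Z,s)$ for $s\le1$. For any $\kappa\ge1$, each activation
is within $2^{-\kappa}$, on all of $\mathbb{R}$, of a piecewise
polynomial with $O(\kappa)$ pieces of degree $O(\kappa)$. For ReLU
this is trivial. The other three are within $2^{-\kappa}$ of an affine
function on each side of an interval of length $O(\kappa)$. On unit
subintervals of that interval use Taylor polynomials, noting that all
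singularities are at distance at least $\pi/2$ from the real axis.

Substitute these approximations into the network. The true activations
are $1$-Lipschitz. So $\kappa=O(r(B+\log m)+\log(1/s))$ makes the
error in every reported coordinate at most $s/4$.

Restrict both networks to a segment of inputs. After $j$ layers the
modified network is piecewise polynomial of degree $O(\kappa)^j$. On
each piece, a nonconstant pre-activation of the next layer meets each
of the $O(\kappa)$ breakpoints at most $O(\kappa)^j$ times. Each
reported coordinate thus has $(m\kappa)^{O(r^2)}$ monotone pieces and
jumps, and it is bounded by $2$. The modified curve therefore has
total variation $\Lambda_0\le(m\kappa)^{O(r^2)}$.

Follow the true curve, which is continuous, and mark a point each time
it first reaches distance $s$ from the previous mark. Between two
marks the modified curve moves by at least $s/2$. Hence
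$T(\Z,s)\le2\Lambda_0/s+1$. Lemma~\ref{lem:sim} and
Theorem~\ref{thm:main}(i) finish the proof.
\end{proof}

This covers the full input--output graph of a classifier under
independent perturbations of all pixels, with no condition on the
weights beyond their bit length.

\subsection{Polytopes and constrained zonotopes}

\begin{corollary}[Removing linear constraints]\label{cor:poly}
Let $\Z=\{c+G\theta:\|\theta\|\le1,\ A\theta\le v\}\subseteq\B$ be
nonempty, with rational data of bit size $W$. An $\eps$-tight
enclosure of $\Z$ can be computed in time $\poly(W,1/\eps)$.
\end{corollary}

\begin{proof}
The vertices of the feasible region for $\theta$ have polynomial bit
size, and linear programming finds a feasible point $\theta_0$ in
polynomial time \citep{schrijver1986}. Let a circuit read a rational
$\theta$ of that size, test the constraints exactly, and replace
$\theta$ by $\theta_0$ if the test fails. Let it output $c+G\theta$,
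rounded. It simulates a finite set whose convex hull is $\Z$. Conclude
as in Corollary~\ref{cor:loops}(b).
\end{proof}

\section{Scope and Limits}\label{sec:limits}

This section shows what remains hard once a tight enclosure is
available. Table~\ref{tab:map} collects the results.

\begin{table}[t]
\centering\footnotesize\setlength{\tabcolsep}{3pt}
\caption{Where the cost of an enclosure lies.}
\label{tab:map}
\begin{tabular}{lll}
\toprule
source of difficulty & cost & result\\
\midrule
inputs, neurons, horizon$^\dagger$ & polynomial & Thm.~\ref{thm:main}(i)\\
gate sharpness $1/\tau^{\,\dagger}$ & polylogarithmic & Lem.~\ref{lem:sim}\\
length & polynomial, necessarily & Thm.~\ref{thm:main}\\
keeping the input factors & exponential & Prop.~\ref{prop:keep}\\
accuracy $1/\eps$ & polynomial, not polylog.$^\ddagger$ & Thm.~\ref{thm:tol}\\
extracting a tight box & NP-hard & Prop.~\ref{prop:hard}\\
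\bottomrule
\multicolumn{3}{l}{$^\dagger$at a given length.\quad
$^\ddagger$unless NP has quasi-polynomial algorithms.}
\end{tabular}
\end{table}

\subsection{Re-boxing carries the hardness}

We use the familiar reduction from satisfiability to network
verification \citep{katz2017}, in the following form. For a nonempty
CNF formula, write its literals as $\pm x_i$ and define on the unit
cube
\begin{equation}\label{eq:sat}
F(x)=\relu\Big(1-\sum_{c}\relu\Big(1-\sum_{l\in c}\relu(l)\Big)\Big),
\end{equation}
where $c$ runs over the clauses and $l$ over their literals. If
$F(x)>0$, every clause has a positive literal, so the formula is
satisfiable. A satisfying vertex gives $F=1$, and $F(0)=0$. The range
of $F$ is therefore $[0,1]$ for satisfiable formulas and $\{0\}$ for
unsatisfiable ones.

\begin{proposition}[Boxing]\label{prop:hard}
There is $c>0$ for which the following task is NP-hard. Given a
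polynomial zonotope $\PZ\subseteq\mathbb{R}$ of bit size $W$, find an
interval containing $\PZ$ whose width is at most $W^c$ times that of
$\PZ$.
\end{proposition}

\begin{proof}
Let \eqref{eq:sat} have bit size $N_0$. Apply
Theorem~\ref{thm:main}(i) to its range with $s=\delta=1/N_0$ and
$T=N_0$. The output has bit size $W\le N_0^a$ for an absolute constant
$a$. Its width is at most $14/N_0$ if the formula is unsatisfiable and
at least $1-14/N_0$ otherwise. For large $N_0$ a factor
$W^{1/(2a)}\le\sqrt{N_0}$ separates the two cases.
\end{proof}

This is a worst-case counterpart of the ceiling that \citet{xie2026}
observed and attributed to re-boxing. A tight set can be produced
efficiently, but a box around it cannot be kept tight.

\subsection{A range bound that is immune to cancellation}

The loss in boxing is nonetheless limited. The reason is that
monomials are multiplicative. Below, products and powers of points are
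taken coordinatewise, and the empty product is $(1,\dots,1)$.

\begin{lemma}[Short products]\label{lem:short}
Let $f$ be a real polynomial with at most $h\ge1$ terms, and let
$g_1,\dots,g_w\in[-1,1]^p$. Put $r=\lceil64\ln(h+1)\rceil$ and
$\rho=\lceil8\ln w\rceil$. There is a product $\alpha'$ of at most $r$
points of the form $g_i^{2^j}$, $0\le j\le\rho$, such that
\[
|f(g_1\cdots g_w)|\le h^\rho\,|f(\alpha')| .
\]
\end{lemma}

\begin{proof}
Suppose $w>r$, since otherwise there is nothing to prove. Choose
subsets $S_0,\dots,S_h$ of $\{1,\dots,w\}$ independently and
uniformly. For $i\ne j$, Hoeffding's inequality gives
\[
\Pr\big[\,|S_i\setminus S_j|<w/8\,\big]\le e^{-w/32}<(h+1)^{-2}.
\]
So there is a choice with $|S_i\setminus S_j|\ge w/8$ for all
$i\ne j$.

Let $v(\alpha)\in\mathbb{R}^h$ list the monomials of $f$ at $\alpha$,
and write $g_S=\prod_{i\in S}g_i$. The $h+1$ vectors $v(g_{S_j})$ are
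linearly dependent. Renumber them so that $S_0$ carries a coefficient
of largest modulus in a nontrivial relation. Then
\[
v(g_{S_0})=\sum_{j=1}^hc_j\,v(g_{S_j}),\qquad|c_j|\le1 .
\]
Multiply coordinatewise by $v(g_{S_0^c})$ and use
$v(\alpha\beta)=v(\alpha)v(\beta)$. Since $f$ is a linear function of
$v$,
\[
f(g_1\cdots g_w)=\sum_{j=1}^hc_j\,f\big(g_{S_j}\,g_{S_0^c}\big).
\]
In the $j$th product, the points with index in $S_0\setminus S_j$ are
absent. Every other point occurs once or squared. Counting a square as
one point, the product has at most $7w/8$ points.

Keep the term of largest modulus, at the cost of a factor $h$, and
repeat. As $(7/8)^\rho w\le1$, at most $\rho$ rounds occur.
\end{proof}

\begin{proposition}[Quasi-polynomial range bound]\label{prop:range}
There are a constant $C_0$ and a deterministic algorithm with the
following property. Given a rational polynomial $f$ of bit size
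$W\ge2$ and an integer $\kappa\ge1$, put $A=(W+\kappa)^{C_0\ln W}$. In
time $A$ the algorithm computes a number $U$ with
\[
\|f\|_\infty\le U\le A\,\big(\|f\|_\infty+2^{-\kappa}\big),
\]
where $\|f\|_\infty$ is the maximum of $|f|$ on $[-1,1]^p$.
\end{proposition}

\begin{proof}
The polynomial is $2^{O(W)}$-Lipschitz on the cube. Choose
$b=O(W+\kappa)$, $b\ge2$, so that a displacement of $2^{-b}$ changes
$f$ by at most $2^{-\kappa}$. Put $\theta=1-2^{-b}$. The numbers
$\pm\theta^e$ with integer $0\le e<2^{2b}$ are $2^{-b}$-dense in
$[-1,1]$, and they define a grid in the cube.

Call a point \emph{elementary} if all its coordinates equal $1$,
except possibly one that equals $-1$ or $\theta^{2^j}$. By the binary
expansion of $e$, every grid point is a product of $w=p(2b+1)$
elementary points with $j<2b$.

Let $\mathcal N$ consist of all products of at most $r$ elementary
points with $j\le2b+\rho$, where $r$ and $\rho$ are as in
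Lemma~\ref{lem:short}. That lemma gives
\[
\|f\|_\infty\le h^\rho\max_{\mathcal N}|f|+2^{-\kappa}.
\]
Since $h,p\le W$, both $h^\rho$ and $|\mathcal N|$ are
$(W+\kappa)^{O(\ln W)}$. Repeated squaring evaluates $f$ at a point of
$\mathcal N$ to accuracy $2^{-\kappa}$ in time $\poly(W,\kappa)$. Let
$\mu$ be the largest computed modulus and return
$U=h^\rho(\mu+2^{-\kappa})+2^{-\kappa}$. The upper bound on $U$ follows
from $\mu\le\|f\|_\infty+2^{-\kappa}$.
\end{proof}

\subsection{Geometric convergence does not scale}

For one fixed gate, Chebyshev approximation reaches accuracy $\eps$
with $O(\log(1/\eps))$ terms. The next theorem shows that no general
enclosure algorithm retains this rate at a cost polynomial in the
network size. It holds even when the target set is an interval.

\begin{theorem}[Accuracy wall]\label{thm:tol}
Suppose an algorithm takes a three-layer ReLU network of bit size $N$,
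with range $\Z\subseteq[0,1]$ on the unit cube, and an integer
$\kappa$. Suppose it returns a rational polynomial zonotope within
Hausdorff distance $\eps=2^{-\kappa}$ of $\Z$ in time
\[
\poly(N)\cdot\exp\Big(o\big(\sqrt{\log(1/\eps)}\,\big)\Big).
\]
Then satisfiability is decidable in time $\exp(O(\ln^2N))$. In
particular, this conclusion follows from a running time of
$\poly(N,\log(1/\eps))$.
\end{theorem}

\begin{proof}
Write the running time as $N^ae^{\varphi(\kappa)}$ with
$\varphi(\kappa)=o(\sqrt\kappa)$. Run the algorithm on \eqref{eq:sat}
with $\kappa=\lceil C_1\ln^2N\rceil$, for a constant $C_1$ chosen
below. For large $N$ we have $\varphi(\kappa)\le\ln N$ and
$\kappa\le N$. The returned polynomial $f$ then has bit size
$W\le N^{a+1}$.

In Proposition~\ref{prop:range} we thus have $A\le\exp(C_2\ln^2N)$,
where $C_2$ depends only on $a$. Choose $C_1=2C_2$. If the formula is
unsatisfiable, then $\|f\|_\infty\le2^{-\kappa}$, so
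$U\le2A\,2^{-\kappa}<\frac12$ for large $N$. If it is satisfiable,
then $U\ge1-2^{-\kappa}>\frac12$. Computing $U$ decides the formula
within the stated time.
\end{proof}

Three restrictions remain. \emph{(i) The construction is not practical
as it stands.} Up to logarithmic factors, \eqref{eq:size} gives
$h=O(T^7N^5\delta^{-10})$. We have not optimized these exponents and
report no experiments. \emph{(ii) Soundness needs a valid length
bound.} If $T$ is too small, the output still lies close to $\Z$, but
it may miss part of $\Z$. Section~\ref{sec:consequences} provides
bounds that require no search. \emph{(iii) The exact dependence on the
accuracy is open.} It lies between $\exp(c\sqrt{\log(1/\eps)})$,
conditionally, and a power of $1/\eps$.

\section{Conclusion}\label{sec:conclusion}

Sparse polynomial zonotopes approximate every set that is short and
easy to simulate, and at polynomial size they approximate nothing
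else. For reachable sets, length is therefore the only obstruction,
and whenever a small approximation exists, one of polynomially
comparable size and nearly the same error can be computed. Sharp
gates, ReLU corners, many inputs and long horizons obstruct the
representation only to the extent that they make the set long. The
walls met by step-by-step pipelines belong to their procedures, and
for a single wide gate the exponential cost comes from keeping the
inputs as factors. Once that restriction is dropped, the unavoidable
computational difficulty lies in reading bounds off the finished
enclosure.

\end{document}
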